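\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{lwe}{LWE assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\aff}{aff}

\title{Hardness of Learning a Known Polytope\\ in Unknown Position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anderson, Goyal and Rademacher gave an efficient algorithm for learning an affine image of the simplex from uniformly random points, and reduced the analogous problem for $\ell_p$ balls to Independent Component Analysis. We show that efficient learning does not extend to all explicit bodies with the same symmetries. Let $M$ be the piecewise linear function that interpolates $t^2$ at the integers. The polytope $C_r=\{x\in\R^n:\sum_iM(x_i)\le r\}$ and its section $S_r$ by the hyperplane $\sum_ix_i=1$ are, for $r=1$, the $\ell_1$ ball and the standard simplex. Under the Learning with Errors assumption, for $r\ge n^{1+\alpha}$, no efficient algorithm can tell uniform points in a random rotation of either polytope from a spherically symmetric sample. If also $r\le n^{3/2-\alpha}$, no efficient algorithm can learn the rotated polytope even to total variation distance $1-1/\poly(n)$, although polynomially many points determine it.

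For $C_r$ both exponents, $1$ and $3/2$, are best possible. The proof simulates the sample from fewer bits than are needed to specify the rotation. It rests on a lattice with many isometric embeddings in $\Z^d$, obtained by counting self-dual codes.
\end{abstract}

\section{Introduction}

Suppose that we know the shape of a convex body in $\R^n$ exactly, and only its position is hidden. Can we find the position efficiently from uniformly random points? There are only $O(n^2)$ parameters to estimate, and the mean and covariance determine them up to a rotation. For the cube, the rotation can be read from the fourth moment \cite{FJK,NR}. Anderson, Goyal and Rademacher \cite{AGR} showed that for the simplex it can be read from the third moment. They also reduced the problem for $\ell_p$ balls to Independent Component Analysis (ICA).

These examples suggest that symmetry is what makes the problem easy. For every centered body with the symmetries of the regular simplex, the third moment is a multiple of the cubic form analyzed in \cite{AGR}. For every body with the symmetries of the cube, the fourth moment is a combination of $\norm u^4$ and $\sum_iu_i^4$. The useful coefficient may be tiny, but one could hope that some other statistic then reveals the rotation. In this paper we give explicit polytopes of both symmetry types for which no efficiently computable statistic does so, under a standard cryptographic assumption.

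\paragraph{Previous work.}
Learning an arbitrary convex body takes $2^{\Omega(\sqrt n)}$ points \cite{GR}. Eldan \cite{Eld} showed that polynomially many points do not even determine the volume, using random bodies whose samples look spherically symmetric. These lower bounds are information-theoretic and concern bodies with very long descriptions. They do not apply to the affine images of one explicit body. For ICA, Auddy and Yuan \cite{AY} showed that low-degree algorithms need about $n^2$ samples where $O(n)$ suffice statistically. We know of no earlier superpolynomial lower bound for learning the affine images of one explicit convex body.

The closest hardness results concern a non-Gaussian direction hidden in a Gaussian vector. Diakonikolas, Kane and Stewart \cite{DKS} proved statistical query lower bounds for this model. Bruna, Regev, Song and Tang \cite{BRST} proved hardness from lattice problems through \emph{continuous LWE}, in which one sees Gaussian points $x$ together with a noisy value of $w\cdot x$ modulo $1$. Gupte, Vafa and Vaikuntanathan \cite{GVV} derived its hardness from Learning with Errors (LWE) \cite{Reg}. Several hidden directions are allowed in \cite{BRST}, but the hardness comes from the dimension of the remaining Gaussian subspace. Our symmetric bodies leave no such subspace, so an entire orthonormal basis must be hidden. Hidden orthonormal bases also appear in cryptography based on rotations of $\Z^n$ \cite{DvW,BGPS}. There the hardness is a separate conjecture, which we do not use.

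\paragraph{Our results.}
Write $\{t\}$ for the fractional part of $t$, and let
\[
\varphi(t)=\{t\}(1-\{t\}),\qquad
M(t)=t^2+\varphi(t)=\max_{j\in\Z}\,\bigl((2j+1)t-j(j+1)\bigr).
\]
For $r\ge1$ define the polytopes
\[
C_r=\Bigl\{x\in\R^n:\sum_iM(x_i)\le r\Bigr\},\qquad
S_r=\{x\in C_r:\ones\cdot x=1\}.
\]
We have $M(t)\ge|t|$, with equality on $[-1,1]$. So $C_1$ is the $\ell_1$ ball $B_1^n$ and $S_1$ is the standard simplex. Every $C_r$ is an Orlicz ball with the symmetries of $B_1^n$, and every $S_r$ has the symmetries of the simplex. Membership in either takes $O(n)$ operations to decide.

A \emph{rotation} of $C_r$ is an element of $O(n)$. A rotation of $S_r$ is an element of $\OO_n=\{U\in O(n):U\ones=\ones\}$, as in \cite[Section 4]{AGR}. Random rotations are Haar distributed. The computational model and the LWE assumption are stated in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:pseudo}
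Assume LWE. Fix $\alpha>0$, let $n^{1+\alpha}\le r\le\poly(n)$ and $N\le\poly(n)$, and let $K$ be $C_r$ or $S_r$. Let $X_1,\dots,X_N$ be uniform in $K$ and let $U,U_1,\dots,U_N$ be random rotations, all independent. Then
\[
(UX_1,\dots,UX_N)\qquad\text{and}\qquad(U_1X_1,\dots,U_NX_N)
\]
are computationally indistinguishable.
\end{theorem}

A Euclidean ball has this property trivially. But for $r\le n^{3/2-\alpha}$, two random rotations of $K$ share only an $\exp(-\Omega(n^{2\alpha}))$ fraction of their volume on average (Lemma~\ref{lem:overlap}). This leads to the lower bound for learning.

\begin{theorem}\label{thm:learn}
Assume LWE. Fix $\alpha,c>0$, let $n^{1+\alpha}\le r\le n^{3/2-\alpha}$, and let $K$ be $C_r$ or $S_r$. Suppose that an efficient algorithm receives uniform points from $UK$, for a random rotation $U$, and outputs a circuit deciding membership in a set $H\subseteq\aff K$. Then for all large $n$,
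\[
\Pr\bigl[d_{TV}(H,UK)\le1-n^{-c}\bigr]<n^{-c}.
\]
\end{theorem}

The algorithm knows $K$, and $H$ need not be convex. The next theorem is unconditional. It shows that the obstacle is purely computational, and that the range of exponents cannot be enlarged for $C_r$.

\begin{theorem}\label{thm:easy}
Fix $0<\alpha<1/4$ and let $K$ be $C_r$ or $S_r$.
\begin{enumerate}
\item[(a)] If $r\le\poly(n)$, then with unlimited time any invertible affine image of $K$ can be learned to total variation distance $\epsilon$ from $\tilde O(n^3/\epsilon)$ points.
\item[(b)] If $r\le n^{1-\alpha}$, then $d_{TV}(C_r,rB_1^n)\le ne^{-n^\alpha}$.
\item[(c)] If $r\ge n^{3/2+\alpha}$, then $K$ is within total variation distance $O(n^{-\alpha/2})$ of a Euclidean ball in $\aff K$.
\end{enumerate}
Invertible affine images of the bodies in (b) and (c) can be learned efficiently with error $o(1)$.
\end{theorem}

\paragraph{Idea of the reduction.}
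For an orthogonal matrix $Q$, whether $Qx$ lies in $C_r$ depends only on $\norm x$ and on $Qx$ modulo $1$. So Gaussian points $x$, labelled by slightly noisy values of $Qx\bmod1$, can be turned into uniform points in $Q^TC_r$ by rejection. A convex body has a sharp boundary. To simulate $N$ points we therefore need noise well below $1/N$, while the width of the Gaussian is fixed in advance by $r$.

We split the coordinates into blocks of size $d=n^{\Omega(1)}$. In one block we construct a lattice that is mapped into $\Z^d$ by $d^{\Omega(d^2)}$ different rotations $Q$. For these rotations, LWE lets us replace the labelled points by points generated from only $O(d^{3/2}\log d)$ bits of information about $Q$. This step adapts the lossiness argument of Goldwasser, Kalai, Peikert and Vaikuntanathan \cite{GKPV}; see also \cite{BD}. The passage from a torus to a Gaussian follows \cite{GVV}, and rejection based on labels is used in \cite{BRST}.

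\paragraph{Idea of the analysis.}
By the previous step, an efficient algorithm behaves in almost the same way on very many rotations. We deduce that it cannot predict $\exp(i\xi\sum_j\varphi((Qx)_j))$ at a fresh point $x$. For small $\xi$ this follows from Bessel's inequality. For large $\xi$ we first show that the algorithm makes a small error in each block, and then amplify over the blocks by Levin's proof of the XOR lemma \cite{Lev,GNW}. Integrating over $\xi$ shows that the part of the membership condition that depends on $Q$ can be replaced by independent noise. What remains depends only on $\norm x$.

\paragraph{Organization of the paper.}
Sec.~\ref{sec:prelim} fixes conventions and Sec.~\ref{sec:prob} contains the geometric estimates. Sec.~\ref{sec:compress} constructs the lattice and applies LWE. Sec.~\ref{sec:predict} derives the limits on prediction. Theorems~\ref{thm:pseudo} and~\ref{thm:learn} are proved in Sec.~\ref{sec:main}, and Theorem~\ref{thm:easy} in Sec.~\ref{sec:easy}.

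\section{Preliminaries}\label{sec:prelim}

For a vector $x$ of any dimension, put
\[
F(x)=\sum_i\varphi(x_i),\qquad \Phi(x)=\sum_iM(x_i)=\norm x^2+F(x).
\]
The function $\Phi$ is even and convex. The function $\varphi$ is $1$-periodic and $1$-Lipschitz, with values in $[0,1/4]$. At a uniform point of $[0,1]$ it has mean $1/6$ and variance $1/180$.

For $T\ge1$, let $\gamma$ and $\mu$ be the probability densities on $\R$ proportional to $e^{-t^2/T}$ and $e^{-M(t)/T}$. Their $d$-fold products are $\gamma^d$ and $\mu^d$. By Poisson summation, $\gamma$ reduced modulo $1$ has density $1+O(e^{-T})$. We write
\[
\chi(\xi)=\int_0^1e^{(i\xi-1/T)\varphi(t)}\,dt\Big/\int_0^1e^{-\varphi(t)/T}\,dt .
\]
This is a characteristic function. It differs by $O(e^{-T})$ from that of $\varphi$ under $\mu$.

Volumes are taken in the relevant affine hull. The total variation distance between two sets is that between their uniform distributions, so
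\begin{equation}\label{eq:tv}
1-d_{TV}(H,K)=\frac{\vol(H\cap K)}{\max(\vol H,\vol K)}.
\end{equation}

An algorithm is \emph{efficient} if it is a family of randomized Boolean circuits of polynomial size. A \emph{test} is an efficient algorithm with values in the closed complex unit disc. A quantity is \emph{negligible} if it is eventually smaller than every inverse polynomial. Two distributions are \emph{computationally indistinguishable} if the expectations of every test under them differ negligibly. Circuits may have parameters built in. Hence a bound proved for every sequence of tests and parameters holds uniformly over all those obeying a common polynomial bound, as one sees by taking the worst choice in each dimension.

Thus we count bit operations, whereas \cite{AGR} counts operations on real numbers. Real inputs are rounded to polynomially many bits. Our reductions can be run with exponentially small numerical error. With enough working precision this changes the rounded values with negligible probability, and we ignore it.

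\begin{lwe}
Let $d$, the prime $q$, and $1/\sigma$ be polynomially bounded in $k$, with $\sigma q\ge2\sqrt k$. Let $\Gamma\in\Z_q^{d\times k}$ and $s\in\Z_q^k$ be uniform, and let $f$ be standard Gaussian in $\R^d$. Then $(\Gamma,\ \Gamma s/q+\sigma f\bmod1)$ is computationally indistinguishable from $(\Gamma,u)$, where $u$ is independent and uniform in $\R^d/\Z^d$.
\end{lwe}

By \cite{Reg}, this holds unless polynomial-size quantum circuits approximate worst-case lattice problems within polynomial factors. A hybrid argument extends the assumption to polynomially many vectors $\Gamma s_j/q+\sigma f_j$, with one $\Gamma$ and independent $s_j,f_j$.

We use three facts about a lattice $L$ of rank $d\ge2$, with dual $L^*$ and successive minima $\lambda_i$.
\begin{enumerate}
\item[(L1)] $\lambda_d(L)\lambda_1(L^*)\le d$ \cite{Ban}.
\item[(L2)] $L$ has a basis of vectors of length at most $(d/2)\lambda_d(L)$ \cite[Chapter V]{Cas}.
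\item[(L3)] Given a basis of vectors of length at most $\sqrt T/d$ and a coset of $L$, one can efficiently sample from the coset with weights proportional to $e^{-\norm x^2/T}$, up to negligible total variation distance \cite{GPV}.
\end{enumerate}

\section{Probabilistic results on the two polytopes}\label{sec:prob}

The reductions in \cite{AGR} use an exact representation of the uniform measure on an $\ell_p$ ball by independent variables \cite{BGMN}. The next lemma is a substitute for it. Comparing an Orlicz ball with a product measure in this way is standard; see \cite{KP}.

\begin{lemma}\label{lem:gibbs}
For $r\ge n$ there is a $T\in[r/n,4r/n]$ with the following properties.
\begin{enumerate}
\item[(a)] $\vol C_s\le e^{(s-r)/T}\vol C_r$ for all $s\ge0$, where $C_s=\{\Phi\le s\}$.
\item[(b)] The constant $\mu^n(x)e^{(\Phi(x)-r)/T}$ is at least $1/(e\sqrt n\vol C_r)$. In particular, the uniform density on $C_r$ is at most $e\sqrt n\,\mu^n$.
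\end{enumerate}
\end{lemma}

\begin{proof}
Let $V(s)=\vol C_s$. By the Brunn--Minkowski inequality, $V^{1/n}$ is concave on $[0,\infty)$. Let $1/T$ be the right derivative of $\log V$ at $r$. Then
\[
V(s)^{1/n}\le V(r)^{1/n}\Bigl(1+\frac{s-r}{nT}\Bigr)\qquad(s\ge0).
\]
This gives (a), and taking $s=0$ gives $T\ge r/n$. Since $\norm x^2\le\Phi(x)\le\norm x^2+n/4$, we have $V(2r)/V(r)\ge(7/4)^{n/2}\ge e^{n/4}$. So (a) gives $T\le4r/n$. Finally,
\[
\int e^{-\Phi/T}=\int_0^\infty V(s)e^{-s/T}\,\frac{ds}T
\le V(r)e^{-r/T}\int_{-n}^\infty\Bigl(1+\frac tn\Bigr)^ne^{-t}\,dt .
\]
The last integral is $e^nn!/n^n\le e\sqrt n$, which proves (b).
\end{proof}

The following lemma lets us pass from $C_r$ to $S_r$.

\begin{lemma}\label{lem:slab}
Let $r\ge n\ge2$ and $0<\tau<1$, and let $X$ be uniform in $C_r$. The event $1-\tau\le\ones\cdot X\le1$ has probability at least $\tau/(2e\sqrt{nr})$. Given this event, the orthogonal projection of $X$ onto $\aff S_r$ is within total variation distance $4n\tau$ of uniform in $S_r$. Also, the convex hull of $0$ and $S_r$ has volume at least $\vol C_r/(2en\sqrt{nr})$.
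\end{lemma}

\begin{proof}
Let $S(t)=\{y\in\ones^\perp:y+(t/n)\ones\in C_r\}$. This set contains $0$ for $|t|\le n$ and is empty for $|t|>\sqrt{nr}$. Its volume is largest at $t=0$, because $C_r$ is centrally symmetric. For $0\le t\le1$, convexity gives $S(t)\supseteq(1-1/n)S(0)$, so $\vol S(t)\ge\vol S(0)/e$. Hence the density of $\ones\cdot X$ is at least $1/(2e\sqrt{nr})$ on $[0,1]$. The first and last claims follow.

For $1-\tau\le t\le1$, convexity and $0\in S(0)\cap S(2)$ give
\[
(1-\tau)S(1)\subseteq S(t)\subseteq(1+\tau)S(1).
\]
By \eqref{eq:tv}, $d_{TV}(S(t),S(1))\le4n\tau$. Now average over $t$.
\end{proof}

In the rest of this section $K$ is $C_r$ or $S_r$, the matrix $U$ is a random rotation of $K$, and $n$ is large.

\begin{lemma}\label{lem:sphere}
If $x\in\aff K$, $\norm x^2\ge n\log n$ and $t\ge4$, then
\[
\Pr\bigl[\,|F(Ux)-n/6|\ge t\,\bigr]=O(\norm x^2)\,e^{-t^2/n}.
\]
\end{lemma}

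\begin{proof}
Let $W$ be a centered Gaussian vector with covariance $(\norm x^2/n)I$. Then $|\E F(W)-n/6|\le1$, and Hoeffding's inequality gives
\[
\Pr\bigl[\,|F(W)-n/6|\ge t-1\,\bigr]\le2e^{-8t^2/n}.
\]
The vector $W$ is within distance $1/\sqrt n$ of the orbit of $x$ with probability $\Omega(\norm x^{-2})$. Indeed, for $O(n)$ this is one condition on $\norm W$. For $\OO_n$ it follows from two independent conditions, on the component of $W$ along $\ones$ and on the norm of its component in $\ones^\perp$. Each condition asks a normal or chi variable, of standard deviation $\Theta(\norm x/\sqrt n)$, to lie in an interval of length $\Omega(1/\sqrt n)$ within $O(1)$ standard deviations of its mode.

Given this event, the point of the orbit nearest to $W$ is distributed as $Ux$. Since $F$ is $\sqrt n$-Lipschitz, its value there differs from $F(W)$ by at most $1$.
\end{proof}

\begin{lemma}\label{lem:overlap}
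Let $n^{1+\alpha}\le r\le n^{3/2-\alpha}$. There are a radius $\rho$ and $\omega=\exp(-\Omega(n^{2\alpha}))$ such that
\begin{enumerate}
\item[(a)] a uniform point of $K$ has norm less than $\rho$ with probability at most $\omega$;
\item[(b)] $\Pr[Ux\in K]\le\omega$ for every $x\in\aff K$ with $\norm x\ge\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $T$ from Lemma~\ref{lem:gibbs}. Put $t=n/(1000T)$ and $\rho^2=r-n/6+3t$. Both $t^2/n$ and $t/T$ are $\Omega(n^{2\alpha})$.

Under $\mu$, the mean of $\varphi$ is $1/6-1/(180T)+O(T^{-2})$. So the mean of $F$ under $\mu^n$ is at most $n/6-5t$. Let $X$ be uniform in $C_r$. Hoeffding's inequality and Lemma~\ref{lem:gibbs}(b) give $F(X)\le n/6-4t$, except with probability $e\sqrt n\,e^{-32t^2/n}$. Lemma~\ref{lem:gibbs}(a) gives $\Phi(X)\ge r-t$, except with probability $e^{-t/T}$. When both hold, $\norm X^2\ge\rho^2$. This proves (a) for $C_r$.

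By Lemma~\ref{lem:slab}, the same bound holds up to a polynomial factor for a uniform point in the convex hull of $0$ and $S_r$. Such a point is $sX'$, with $0\le s\le1$ and $X'$ uniform in $S_r$. This proves (a) for $S_r$.

For (b), we may assume $\norm x^2\le r$. If $Ux\in K$, then $F(Ux)\le n/6-3t$, and Lemma~\ref{lem:sphere} applies.
\end{proof}

\section{Simulating a sample from little information}\label{sec:compress}

We begin with a lattice that has a short basis and fits into $\Z^d$ in many ways.

\begin{lemma}\label{lem:lattice}
For all large $d$ there are an invertible matrix $B\in\Z^{d\times d}$, with columns of length at most $d^{22}$, and a set $\FF\subseteq\OO_d$ of size at least $d^{d^2/20}$, such that $QB$ is an integer matrix for every $Q\in\FF$.
\end{lemma}

\noindent\emph{Proof idea.} A self-dual code modulo $p$ gives a unimodular lattice by Construction~A \cite{CS}. The number of codes grows with $p$, while the number of isometry classes of unimodular lattices does not.

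\begin{proof}
Let $m=\lfloor d/4\rfloor$, $a=2d^{20}$ and $p=a^2+1$. For each skew-symmetric $J\in\Z_p^{m\times m}$, put
\[
L_J=\{(y,z)\in\Z^m\times\Z^m:\ y+az\equiv J(y-az)\pmod p\}.
\]
Since $2a$ is a unit modulo $p$, the map $(y,z)\mapsto(s,t)=(y+az,\,y-az)$ is a bijection of $\Z_p^{2m}$. So the lattices $L_J$ are distinct and have index $p^m$. For two vectors of $L_J$,
\[
2(y\cdot y'+z\cdot z')\equiv s\cdot t'+t\cdot s'\equiv t^T(J^T+J)t'\equiv0\pmod p .
\]
Thus $p^{-1/2}L_J$ has integer inner products and determinant $1$. It is therefore self-dual and has $\lambda_1\ge1$. By (L1) and (L2), it has a basis of vectors of length at most $2m^2\le d^2/8$.

The Gram matrix of this basis is determined by at most $3m^2$ integer entries, each with at most $d^4$ possible values. So at most $d^{12m^2}$ Gram matrices occur. There are $p^{m(m-1)/2}\ge d^{13m^2}$ choices of $J$. Hence at least $d^{m^2}$ of the lattices $L_J$ have basis matrices $B_J$ with a common value of $B_J^TB_J$. Fix one of these bases, $B_*$. The matrices $Q_J=B_JB_*^{-1}$ are distinct and orthogonal, and each $Q_JB_*$ is an integer matrix.

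It remains to fix the vector $\ones$. Write $\R^d=\R^{2m}\times\R^{2m}\times\R^{d-4m}$. Let $Q_J$ act by $(x,-x,0)\mapsto(Q_Jx,-Q_Jx,0)$ on vectors of this form, and as the identity on their orthogonal complement, which contains $\ones$. These maps form $\FF$. As columns of $B$, take $(b,-b,0)$ for the columns $b$ of $B_*$, together with all $(e_i,e_i,0)$ and $(0,0,e_j)$. Their lengths are at most $\sqrt{2p}\,d^2/8\le d^{22}$.
\end{proof}

Fix $B$ and $\FF$, and let $L=B\Z^d$. Whenever we work in dimension $d$, we assume
\[
d^{48}\le T\le\poly(d).
\]
The Frobenius norm of $B$ is at most $d^{23}$, so $T\norm{B^{-T}z}^2\ge d^2\norm z^2$. By Poisson summation,
\begin{equation}\label{eq:smooth}
\gamma^d\text{ modulo }L\text{ has density }1\pm2^{-d}\text{ relative to the uniform law on }\R^d/L .
\end{equation}

\begin{definition}
Fix an inverse polynomial noise level $\beta>0$. A \emph{labelled point} for $Q\in\OO_d$ is a pair $(x,\ Qx+\beta w\bmod1)$, where $x\sim\gamma^d$ and $w$ is an independent standard Gaussian vector. We write $Z_Q$ for a list of $\ell\le\poly(d)$ independent labelled points.
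\end{definition}

The next lemma is the only place where LWE is used.

\begin{lemma}\label{lem:compress}
Assume LWE. Let $A(Z,x)$ be a test, let $g_Q(x)=\E A(Z_Q,x)$, and let $\delta$ be an inverse polynomial. For all large $d$ there are a function $g$ with $|g|\le1$ and a set $\FF'\subseteq\FF$ with $|\FF'|\ge2^{d^2}$ such that
\[
\norm{g_Q-g}_{L^2(\gamma^d)}\le\delta\qquad\text{for all }Q\in\FF'.
\]
\end{lemma}

\begin{proof}
Let $k=\lfloor\sqrt d\rfloor$ and $\sigma=\beta\delta/(4\ell d^{23})$. Let $q$ be the least prime with $\sigma q\ge2\sqrt k$. All parameters are polynomial in $k$.

Given $u\in\R^d/\Z^d$, let $x(u)$ be a sample of $\gamma^d$ conditioned on the coset $Bu+L$. It can be drawn efficiently by (L3). For $Q\in\FF$, form the pair
\begin{equation}\label{eq:lift}
\bigl(x(u),\ QBu+\beta w\bmod1\bigr).
\end{equation}
Since $QB$ is an integer matrix, $QBu\equiv Qx(u)\pmod1$. So if $u$ is uniform, \eqref{eq:smooth} shows that this pair is within negligible distance of a labelled point.

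For fixed $\Gamma\in\Z_q^{d\times k}$, consider instead a list of $\ell$ pairs \eqref{eq:lift} with $u=\Gamma s/q+\sigma f$, using fresh $s$ and $f$ each time. Let $g_{Q,\Gamma}(x)$ be the expectation of $A(\cdot,x)$ on this list. We claim that
\begin{equation}\label{eq:close}
\max_{Q\in\FF}\ \E_\Gamma\norm{g_{Q,\Gamma}-g_Q}_{L^2(\gamma^d)}^2\quad\text{is negligible.}
\end{equation}
To see this, consider a distinguisher with $B$ and $Q$ built in. It converts $2\ell$ challenge vectors $u$ into two lists $Z_1,Z_2$ by \eqref{eq:lift}. It draws two independent copies $Z_1',Z_2'$ of $Z_Q$ and a point $x\sim\gamma^d$, and outputs
\[
\tfrac14\bigl(A(Z_1,x)-A(Z_1',x)\bigr)\overline{\bigl(A(Z_2,x)-A(Z_2',x)\bigr)} .
\]
For uniform challenges the expectation is negligible. For LWE challenges the two factors are independent given $\Gamma$ and $x$, so the expectation is $\frac14\E_\Gamma\norm{g_{Q,\Gamma}-g_Q}^2$. This proves \eqref{eq:close}. For each $Q$, fix $\Gamma=\Gamma(Q)$ with $\norm{g_{Q,\Gamma}-g_Q}\le\delta/2$.

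The labels in the list defining $g_{Q,\Gamma}$ are
\[
(QB\Gamma)s/q+\sigma QBf+\beta w\pmod1 .
\]
Delete the middle term. Given $s$, $f$ and $x(u)$, this changes the law of one label by at most $\sigma\norm{Bf}/\beta$ in total variation. So it changes the law of the list by at most $\ell\sigma d^{23}/\beta=\delta/4$, and it changes $g_{Q,\Gamma}$ by at most $\delta/2$ at every point.

The resulting function depends on $Q$ only through the pair $(\Gamma,\ QB\Gamma\bmod q)$. There are at most $q^{2dk}=\exp(O(d^{3/2}\log d))$ such pairs. By Lemma~\ref{lem:lattice}, one of them is shared by at least $2^{d^2}$ members of $\FF$.
\end{proof}

\section{Predicting the periodic part}\label{sec:predict}

We first treat one block. In the next lemma, $Q$ is Haar distributed in $\OO_d$. The vectors $QY\sim\mu^d$ and $W\sim\gamma^d$ are independent of $(Q,Z_Q)$.

\begin{lemma}\label{lem:block}
Assume LWE. Let $A$ be a test and put $I(\xi)=\E[A(Z_Q,Y)e^{i\xi F(QY)}]$.
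\begin{enumerate}
\item[(a)] If $|\xi|\le1/d$, then $I(\xi)-\chi(\xi)^d\,\E A(Z_Q,W)$ is negligible.
\item[(b)] If $|\xi|\ge1/(2d)$, then $|I(\xi)|\le1-d^{-4}$ for all large $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be a uniformly random permutation matrix, and define
\[
G(y)=\E A(Z_Q,Q^TPy),
\]
with the expectation over $Q$, $Z_Q$ and $P$. The function $G$ is invariant under permutations of the coordinates, and so are $F$, $\mu^d$ and $\gamma^d$. With $h=e^{i\xi F}$, it follows that
\[
I(\xi)=\int Gh\,\mu^d,\qquad \E A(Z_Q,W)=\int G\,\gamma^d .
\]

Define a new test by
\[
A'\bigl((x_j,y_j)_j,\ x\bigr)=A\bigl((Rx_j,Py_j)_j,\ Rx\bigr),
\]
where $R$ is Haar distributed in $\OO_d$. Suppose its input list is $Z_Q$ for a \emph{fixed} $Q$. Given $P$, the matrix $Q'=PQR^T$ is Haar distributed, the transformed list is distributed as $Z_{Q'}$, and $Rx=Q'^TPQx$. Thus $\E A'(Z_Q,x)=G(Qx)$. Let $\delta\le d^{-2}$ be any inverse polynomial. Lemma~\ref{lem:compress} gives $g$ and $\FF'$ with
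\begin{equation}\label{eq:common}
\norm{G\circ Q-g}_{L^2(\gamma^d)}\le\delta\qquad(Q\in\FF').
\end{equation}

\emph{Proof of (a).} Write $\hat g(\zeta)=\int g(x)e^{2\pi i\zeta\cdot x}\gamma^d(x)\,dx$, and define $\hat G$ in the same way. We claim that
\begin{equation}\label{eq:small}
|\hat G(v)|<2\delta\qquad\text{for all }v\in\Z^d\setminus\Z\ones .
\end{equation}
Suppose this fails for some $v$. The coordinates of $v$ are not all equal, so there are permutations $v_1,\dots,v_{d-1}$ of $v$ that together with $\ones$ form a basis of $\R^d$. For $Q\in\FF'$, the vector $Q^Tv_j$ lies in $L^*$, and \eqref{eq:common} gives $|\hat g(Q^Tv_j)|\ge\delta$. Bessel's inequality on $\R^d/L$ and \eqref{eq:smooth} give $\sum_{\zeta\in L^*}|\hat g(\zeta)|^2\le2$. So each $Q^Tv_j$ has at most $2/\delta^2$ possible values. These values determine $Q$, because $Q^T\ones=\ones$. Hence $|\FF'|\le(2/\delta^2)^d<2^{d^2}$, a contradiction.

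Let $c_j$ be the Fourier coefficients of the periodic function $e^{(i\xi-1/T)\varphi}/\int_0^1e^{-\varphi/T}$. Then $c_0=\chi(\xi)$. The derivative of this function has total variation $O(1/d)$ on the circle, so $|c_j|=O(1/(dj^2))$ for $j\ne0$. Put $c_v=\prod_ic_{v_i}$ for $v\in\Z^d$. Then $\sum_v|c_v|=O(1)$, and
\[
I(\xi)=\bigl(1+O(de^{-T})\bigr)\sum_{v\in\Z^d}c_v\hat G(v).
\]
The term $v=0$ is $\chi(\xi)^d\,\E A(Z_Q,W)$. The nonzero multiples of $\ones$ contribute at most $\sum_{j\ne0}|c_j|^d$, which is negligible. The remaining terms contribute $O(\delta)$ by \eqref{eq:small}. Since $\delta$ was arbitrary, (a) follows.

\emph{Proof of (b).} Suppose $|I(\xi)|>1-d^{-4}$. Since $\mu^d/\gamma^d=1+O(d/T)$, we have $|\int Gh\,\gamma^d|\ge1-2d^{-4}$. As $|G|\le1$ and $|h|=1$, the function $G$ is within $2d^{-2}$ of a unimodular multiple of $\bar h$ in $L^2(\gamma^d)$. The functions $h\circ Q$, for $Q\in\FF$, are $L$-periodic. So \eqref{eq:common} and \eqref{eq:smooth} give
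\begin{equation}\label{eq:hh}
\norm{h\circ Q-h\circ Q'}_{L^2(\R^d/L)}=O(d^{-2})\qquad(Q,Q'\in\FF'),
\end{equation}
where the torus carries its uniform probability measure.

There are only $2^dd!$ orthogonal integer matrices. So we can choose $Q,Q'\in\FF'$ with $QQ'^T$ not an integer matrix, and then $y$ with $Q'y\in\Z^d$ and $Qy\notin\Z^d$. Replacing $y$ by an integer multiple, we may assume that some coordinate of $Qy$ is congruent modulo $1$ to a number $s\in[1/4,1/2]$. Translation by $y$ fixes $h\circ Q'$. By \eqref{eq:hh}, it therefore moves $h\circ Q$ by $O(d^{-2})$.

On the other hand, if $x$ is uniform in $\R^d/L$, then $Qx$ is uniform modulo $1$. So the inner product of $h\circ Q$ with its translate is a product of $d$ integrals, each of modulus at most $1$. For $0\le t\le1/2$ we have $\varphi(t+s)-\varphi(t)=s-s^2-2st$. Hence one of these integrals satisfies
\[
\Bigl|\int_0^1e^{i\xi(\varphi(t+s)-\varphi(t))}\,dt\Bigr|
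\le\frac12+\frac12\Bigl|\frac{\sin(\xi s/2)}{\xi s/2}\Bigr|\le1-\Omega(d^{-2}).
\]
So the translation moves $h\circ Q$ by $\Omega(1/d)$, a contradiction.
\end{proof}

We now pass to dimension $n$. Let $n^\alpha\le T\le\poly(n)$, where we may assume $\alpha\le1$. Put $d_0=\lfloor n^{\alpha/50}\rfloor$ and split the coordinates into $b$ blocks, with sizes between $d_0$ and $2d_0$. For large $n$ we have $T\ge(2d_0)^{48}$, and polynomial in $n$ means the same as polynomial in $d_0$.

Let $Q\in\OO_n$ be block diagonal, with independent Haar distributed blocks $Q_1,\dots,Q_b$, each fixing its all-ones vector. Let $Z=(Z_{Q_1},\dots,Z_{Q_b})$. Let $QY\sim\mu^n$ and $W\sim\gamma^n$ be independent of $(Q,Z)$.

\begin{lemma}\label{lem:all}
Assume LWE. For every test $A$ and every $|\xi|\le\poly(n)$,
\[
\E\bigl[A(Z,Y)e^{i\xi F(QY)}\bigr]-\chi(\xi)^n\,\E A(Z,W)
\]
is negligible.
\end{lemma}

\begin{proof}
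Let $Y_j$ be the $j$th block of $Y$, and let $h_j=e^{i\xi F(Q_jY_j)}$. The triples $(Z_{Q_j},Y_j,h_j)$ are independent and can be sampled efficiently, and $e^{i\xi F(QY)}=\prod_jh_j$.

Suppose $|\xi|\le1/(2d_0)$. One block at a time, replace $Y_j$ by the corresponding block of $W$, and replace $h_j$ by $\chi(\xi)$ raised to the size of the block. Each replacement changes the expectation negligibly. This is Lemma~\ref{lem:block}(a), applied to the test that samples the other blocks itself, runs $A$, and multiplies the result by their factors.

Suppose $|\xi|>1/(2d_0)$. We show that the first term is negligible for every $A$. The case $A=1$ then shows that $\chi(\xi)^n$ is negligible too. Write $D_j=(Z_{Q_j},Y_j)$ and define
\[
a_j(D_{j+1},\dots,D_b)=\E\bigl[A(D_1,\dots,D_b)\,h_1\cdots h_j\bigr],\qquad m_j=\sup|a_j|,
\]
where the expectation is over the first $j$ blocks and the coins of $A$. Then $m_0\le1$, and we must bound $m_b$. For any inverse polynomial $\epsilon$ and all large $n$, we claim that
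\[
m_j\le\bigl(1-(2d_0)^{-4}\bigr)m_{j-1}+\epsilon .
\]
Fix $D_{j+1},\dots,D_b$, so that $a_j=\E[a_{j-1}(D_j,\dots,D_b)h_j]$. The claim is clear if $m_{j-1}\le\epsilon$. Otherwise, given $D_j$, estimate $a_{j-1}$ by averaging $\lceil\epsilon^{-2}\rceil$ independent trials, and project the estimate onto the disc of radius $m_{j-1}$. The mean error is at most $\epsilon$. The estimate divided by $m_{j-1}$ is a test with input $D_j$, so Lemma~\ref{lem:block}(b) gives the claim.

Since $n/(2d_0)\le b\le n$, we obtain $m_b\le\exp(-n/(2d_0)^5)+n\epsilon$. The first term is negligible and $\epsilon$ was arbitrary.
\end{proof}

\section{Hardness of learning the rotated polytopes}\label{sec:main}

Let $n^{1+\alpha}\le r\le\poly(n)$. Take $T$ from Lemma~\ref{lem:gibbs}, and $Q,Z,Y,W$ as in Lemma~\ref{lem:all}. For an inverse polynomial $\tau\le1$, define
\[
\kappa(s)=\begin{cases}e^{(s-r)/T}&\text{if }s\le r,\\ \max(0,\,1-(s-r)/\tau)&\text{if }s>r.\end{cases}
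\]
This function has values in $[0,1]$ and is $(1/\tau)$-Lipschitz. Let $\pi_\tau$ be the probability density proportional to $\mu^n(x)\kappa(\Phi(x))$. It is constant on $C_r$, no larger elsewhere, and zero outside $C_{r+\tau}$. So Lemma~\ref{lem:gibbs} gives
\begin{equation}\label{eq:pi}
d_{TV}(\pi_\tau,C_r)\le\tau,\qquad \E\,\kappa(\Phi(QY))\ge\frac1{e\sqrt n}.
\end{equation}
The following subroutine samples from $Q^T\pi_\tau$ approximately, without knowing $Q$.

\medskip
\noindent\begin{minipage}{\textwidth}
\hrule\smallskip
\textbf{Subroutine 1.} One point from labelled points.
\smallskip\hrule\smallskip
Repeat the following at most $n^2$ times. Fail if either limit on the number of trials is exceeded.
\begin{enumerate}
\item In each block, read up to $n$ fresh labelled points $(x,y)$, keeping each with probability $e^{-F(y)/T}$, until one is kept.
\item Concatenate the kept points into a pair $(x,y)$ of $n$-dimensional vectors. With probability $\kappa(\norm x^2+F(y))$, output $x$ and stop.
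\end{enumerate}
\hrule
\end{minipage}
\medskip

\begin{lemma}\label{lem:simulate}
For every value of $Q$, the output of Subroutine 1 is within total variation distance $2n^5\beta/\tau+e^{-\Omega(n)}$ of $Q^T\pi_\tau$.
\end{lemma}

\begin{proof}
With noiseless labels, $F(y)=F(Qx)$. Then Step 1 produces $Qx\sim\mu^n$, and Step 2 produces $Qx\sim\pi_\tau$. A trial succeeds with probability at least $1/2$ in Step 1 and at least $1/(e\sqrt n)$ in Step 2. So the failure probability is $e^{-\Omega(n)}$.

Couple the noisy run with the noiseless one by using the same points and coins. The noiseless run makes at most $2n^4$ decisions and is independent of the noise. The noise changes the acceptance probability in each decision by at most $\beta\norm w_1/\tau$, whose mean is at most $n\beta/\tau$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pseudo}]
Let $V$ be an independent real random variable with characteristic function $\chi^n$. Let $\nu_\tau$ be the probability density proportional to $\gamma^n(x)\,\E\kappa(\norm x^2+V)$. It is spherically symmetric, and it depends neither on $Q$ nor on $\beta$.

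\emph{One point.} The function $\kappa$ has integral $O(T)$, and its derivative has total variation $O(1/\tau)$. Hence
\[
\kappa(s)=\int\hat\kappa(\xi)e^{i\xi s}\,d\xi,\qquad
|\hat\kappa(\xi)|=O\Bigl(\min\Bigl(T,\frac1{\tau\xi^2}\Bigr)\Bigr).
\]
Let $A$ be a test and let $\xi_0$ be a polynomial in $n$. Apply Lemma~\ref{lem:all} to the test $A(Z,x)e^{i\xi\norm x^2}$, and integrate against $\hat\kappa$ over $|\xi|\le\xi_0$. The other frequencies contribute $O(1/(\tau\xi_0))$. Since $\xi_0$ is arbitrary,
\[
\E\bigl[A(Z,Y)\,\kappa(\Phi(QY))\bigr]-\E\bigl[A(Z,W)\,\kappa(\norm W^2+V)\bigr]
\]
is negligible. For $A=1$ the two terms are the normalizing constants of $\pi_\tau$ and $\nu_\tau$. By \eqref{eq:pi} we may divide by them. Thus, even given $Z$, a fresh point from $Q^T\pi_\tau$ is computationally indistinguishable from a point from $\nu_\tau$.

\emph{Many points.} Consider the hybrid lists in which the first $j$ points come from $Q^T\pi_\tau$ and the other $N-j$ come from $\nu_\tau$. To compare hybrids $j-1$ and $j$, generate the first $j-1$ points from $Z$ by Subroutine 1, and put the fresh point in position $j$. The remaining points are independent of everything else and can be built into the test. By Lemma~\ref{lem:simulate}, the expectations of any test on the two extreme hybrids differ by $O(N^2n^5\beta/\tau)$ plus a negligible amount. The hybrids do not depend on $\beta$, which is an arbitrary inverse polynomial. So they are computationally indistinguishable.

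Now let $X_1,\dots,X_N$ be uniform in $C_r$. By \eqref{eq:pi}, the expectations of any test on $(Q^TX_i)_i$ and on $\nu_\tau^N$ differ by at most $2N\tau$ plus a negligible amount. Let $\mathcal G$ be $O(n)$ or $\OO_n$, and note that $Q\in\mathcal G$. Applying one common random element of $\mathcal G$ to $(Q^TX_i)_i$ gives the law of $(UX_i)_i$. Applying independent random elements gives the law of $(U_iX_i)_i$. Both operations are efficient and preserve $\nu_\tau^N$. So the expectations of a test on these two lists differ by at most $4N\tau$ plus a negligible amount. Since $\tau$ is arbitrary, the theorem holds for $C_r$, with rotations from either group.

\emph{The section.} Take $\mathcal G=\OO_n$ and a sufficiently long polynomial-size list of points for $C_r$. Keep the first $N$ points with $1-\tau\le\ones\cdot x\le1$ and project them onto $\aff S_r$. These operations commute with $\OO_n$. By Lemma~\ref{lem:slab}, they turn the two distributions for $C_r$ into the two distributions for $S_r$, each up to total variation distance $4Nn\tau+e^{-n}$. Again $\tau$ is arbitrary, and the theorem follows for $S_r$.
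\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Put $\eta=n^{-c}$. Suppose that, for infinitely many $n$, the learner achieves $d_{TV}(H,UK)\le1-\eta$ with probability at least $\eta$. We construct a distinguisher for the two lists in Theorem~\ref{thm:pseudo}. Take $\rho$ and $\omega$ from Lemma~\ref{lem:overlap}.

Run the learner on an initial part of the list, and let $H'=\{x\in H:\norm x\ge\rho\}$. Take two further batches of $\lceil n/\eta^2\rceil$ points. Apply an independent random rotation to every point of the second batch. Accept if the fractions of the two batches that lie in $H'$ differ by more than $\eta/2$.

For the list $(U_iX_i)_i$, the points of both batches are independent of $H$ and of each other, and have the same law. So we accept with probability $e^{-\Omega(n)}$.

For the list $(UX_i)_i$, condition on $U$ and on a successful output $H$. By \eqref{eq:tv},
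\[
\vol(H\cap UK)\ge\eta\vol K,\qquad \vol H\le\vol K/\eta .
\]
By Lemma~\ref{lem:overlap}(a), a point of the first batch lies in $H'$ with probability at least $\eta-\omega$. By Lemma~\ref{lem:overlap}(b), a point of the second batch has density at most $\omega/\vol K$ on $H'$. So it lies in $H'$ with probability at most $\omega/\eta$. Since $\omega$ is negligible, we accept with overall probability at least $\eta/2$. This contradicts Theorem~\ref{thm:pseudo}.
\end{proof}

\section{Cases in which learning is possible}\label{sec:easy}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
(a) Identify $\aff K$ with $\R^n$ or $\R^{n-1}$. All coordinates of a point of $C_r$ are at most $\sqrt r$ in absolute value. So $K$ is an intersection of $m=\exp(O(n\log n))$ half-spaces. For a fixed point $x$, the condition $Ex+z\in K$ consists of $m$ affine inequalities in the at most $n^2+n$ entries of the matrix $E$ and the vector $z$. Counting the faces of a hyperplane arrangement, the affine images of $K$ cut out at most $O(\ell m)^{n^2+n}$ subsets of any $\ell$ points. Hence their VC dimension is $O(n^3\log n)$.

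Output an affine image of $K$ of least volume that contains the sample. By the $\epsilon$-net theorem \cite{BEHW}, with $\tilde O(n^3/\epsilon)$ points it covers a $1-\epsilon$ fraction of the true body with high probability. Its volume is at most that of the true body, so \eqref{eq:tv} gives the claim.

(b) We have $rB_1^n\cap[-1,1]^n\subseteq C_r\subseteq rB_1^n$. A given coordinate of a uniform point in $rB_1^n$ exceeds $1$ in absolute value with probability $(1-1/r)^n\le e^{-n^\alpha}$. This proves the bound.

A sample of polynomial size can therefore be treated as a sample from an affine image of $B_1^n$. Center and normalize it using the empirical mean and covariance of a separate, larger sample, as in \cite[Section 5]{AGR}. The rescaling in \cite[Section 8]{AGR} then gives an instance of ICA with Laplace sources. These have nonzero fourth cumulant, so the instance can be solved to any inverse polynomial accuracy in polynomial time \cite{GVX}.

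(c) For $|s|\le n$, let $D_s=\{x\in\aff K:\norm x^2\le r-n/6+s\}$. Then $D_{-n}\subseteq K\subseteq D_n$, and
\[
\frac{d}{ds}\vol D_s\le O(n/r)\,e^{O(n|s|/r)}\vol D_0 .
\]
If $r\ge n^3$, this already gives $d_{TV}(K,D_0)=O(1/n)$. Otherwise, put $t=n^{1/2+\alpha/2}$. The shell $D_t\setminus D_{-t}$ has volume $O(nt/r)\vol D_0=O(n^{-\alpha/2})\vol D_0$.

A point on the boundary of $D_s$ lies in $K$ exactly when $F(x)\le n/6-s$. For $t\le|s|\le n$, Lemma~\ref{lem:sphere} shows that at most a $\poly(n)e^{-s^2/n}$ fraction of this sphere lies in the symmetric difference of $K$ and $D_0$. In this range $n|s|/r=o(s^2/n)$ and $s^2/n\ge n^\alpha$. So these spheres contribute a negligible multiple of $\vol D_0$, which proves the bound.

Finally, the symmetry group of $K$ acts irreducibly on the directions of $\aff K$. So $K$ and $D_0$ have the same centroid, and both have scalar covariance. The affine image of $D_0$ is therefore the covariance ellipsoid of the input body, dilated by a factor that depends only on $K$. It can be estimated efficiently from the empirical mean and covariance.
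\end{proof}

\section{Conclusion}

We showed that knowing a convex body exactly does not make its position easy to learn, even when the body is a polytope with all the symmetries of the simplex or of an $\ell_p$ ball. Along the family $C_r$, which runs from the $\ell_1$ ball to the Euclidean ball, the problem is easy, then hard, then easy again. The transitions occur at $r=n^{1+o(1)}$ and $r=n^{3/2+o(1)}$.

Several questions are left open. Is the first transition at $r$ of order $n\log n$? Can $S_r$ be learned efficiently for every $r\le n$? Our polytopes have exponentially many facets: is there a single explicit polytope with $O(n)$ facets for which the conclusions of Theorems~\ref{thm:pseudo} and~\ref{thm:learn} hold?

\end{document}
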